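\documentclass[11pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem,booktabs,adjustbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Norm}[1]{\left\Vert#1\right\Vert}

\title{Characterization of Log-Barron Space by the Mean Depth of ReLU Networks}
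\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Ko and Hong showed that every function in the log-Barron space is an average of bounded narrow ReLU networks of finite mean depth. We ask whether the logarithmic Fourier condition can be recovered from the networks. For a single target it cannot. It can, however, if one ensemble has to represent all translates of the target by changing only its output weights. On the torus, we prove that the log-Barron norm is equivalent to the least weighted mean depth of such an ensemble. The constants are absolute, the hidden weights are unrestricted, and the equivalence holds at every level of approximation error. We also characterize the first-order log-Barron space and, locally, the space on $\bR^d$. The main tool is a Fourier concentration inequality for bounded ReLU networks that involves neither the weights nor the input dimension. Finally, we find the exact convergence rate of width-three ensembles of total depth $L$ in each dimension $d\ge4$. It is $(L\log L)^{-1/2}$ on the periodic log-Barron ball, and the smallest power of the logarithmic weight that gives the rate $L^{-1/2}$ is $1/2$.
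\end{abstract}

\section{Introduction}\label{sec:introduction}
Neural networks are routinely used in dimensions where approximation based on classical smoothness is hopeless. One explanation is that the targets belong to function spaces suited to networks. Such an explanation has two parts. A direct theorem shows that members of the space have economical network representations. A converse theorem shows that the condition defining the space is forced by those representations.

Barron \cite{barron} proved the direct theorem for shallow networks under a moment condition on the Fourier transform. Additional layers lower the order of the moment that is needed \cite{bresler,liaoming}. Song, Ko and Hong \cite{skh} reached a logarithmic moment by letting the depth grow. Their \emph{log-Barron space} $\sB^{\log}$ is defined by the integrability of $\log_2(2+|\xi|_1)|\hat f(\xi)|$. They write $f\in\sB^{\log}$ as the expectation of a bounded random ReLU network of width three and finite mean depth. Sampling gives $m$ sub-networks of total depth $O(m)$ whose average has error $O(m^{-1/2})$ \cite[Theorem 5.2]{skh}.

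The logarithm enters that argument as the number of layers that one construction spends on the frequency $\xi$. This leads to the question studied here: \emph{is there a property of deep ReLU networks that holds for log-Barron functions and for no others?} Finite mean depth alone is not such a property, even at depth one (Remark~\ref{rem:single}). But a Fourier construction offers something more. Translating $f$ changes only the phases of $\hat f$, so the sub-networks can be chosen once and reused for every translate, with new output weights. The same requirement arises when features are frozen and only the last layer is refitted, and when a shift-invariant kernel is factored through a feature map.

We prove that this property characterizes the space. For periodic $f$,
\begin{equation}\label{eqn:intro}
\Norm{f}_{\sB^{\log}}\asymp\inf\Big\{\bE\big[\Norm{a}_{L^2}\Norm{F}_{L^\infty}\operatorname{depth}(F)\big]\ :\ f(x-y)=\bE\,[a(y)F(x)]\text{ on }[0,1]^d\times[0,1]^d\Big\},
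\end{equation}
where $F$ is a random ReLU network of width three, $a$ is an arbitrary random function, and the constants are absolute. The right-hand side makes no reference to the Fourier transform. Networks of any width $N$ may be admitted if their depth is multiplied by $\log_2(N+1)$. Table~\ref{tab:summary} places this result among the known implications.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Implications between Fourier conditions and network representations. The spectral Barron space $\sB^s$ has a weight of order $|\xi|^s$, and $0<\delta<1$.}
\label{tab:summary}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{c|c|c|c}
\toprule
 & Representation & Sufficient & Necessary\\
\midrule
Wu \cite{wu} & two layers, finite path norm & $\sB^{2}$ & $\sB^{1-\delta}$\\
Song, Ko and Hong \cite{skh} & bounded sub-networks, finite mean depth & $\sB^{\log}$ & --\\
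Song, Ko and Hong \cite{skh} & Lipschitz sub-networks, finite mean depth & $\sB^{1,\log}$ & --\\
\midrule
\textbf{Section~\ref{sec:L2}} & bounded, finite mean depth, shared by translates & $\sB^{\log}$ & $\sB^{\log}$\\
\textbf{Section~\ref{sec:H1}} & Lipschitz, finite mean depth, shared by translates & $\sB^{1,\log}$ & $\sB^{1,\log}$\\
\bottomrule
\end{tabular}
\end{adjustbox}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We show that a ReLU network of width $N$ and depth $L$, bounded by one on the cube, has all but $\eps$ of its Fourier energy in $|\xi|_1\le((N+1)^L/\eps)^{C}$. The exponent $C$ is absolute, whatever the weights and the dimension.
\item We prove \eqref{eqn:intro} and its counterpart at each error level. Even with no bound on the sub-networks or the output weights, the total depth needed for all translates is polynomially equivalent to the log-Barron norm of an approximant. We also treat $H^1$ approximation and functions on $\bR^d$.
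\item We find the exact rate of width-three ensembles for every positive power of the logarithmic weight. For $d\ge4$ this does not involve translates. It sharpens the rate of \cite[Theorem 5.2]{skh} for periodic targets and supplies a matching lower bound.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:notations} collects definitions and three lemmas. The concentration inequality is proved in Section~\ref{sec:spectrum}. Sections~\ref{sec:L2} and~\ref{sec:H1} contain the characterizations, Section~\ref{sec:rates} contains the exact rates, and Section~\ref{sec:conclusion} discusses limitations.

\section{Related Works}\label{sec:related}
For deep networks and Fourier-defined classes, the literature provides direct theorems and worst-case lower bounds. Bresler and Nagaraj \cite{bresler}, Liao and Ming \cite{liaoming}, and Liao, Ming and Yu \cite{lmy} treat fixed depth and small polynomial weights. Ma and Yang \cite{mayang} obtain the rate $S^{-1/2-s/d}$ on $\sB^s$, up to logarithms, with $S$ parameters, and prove lower bounds by entropy arguments. A worst-case bound exhibits a hard member of the space, but does not show that an easy function belongs to it. The closest work to ours is \cite{skh}, which proves direct theorems only. Our direct theorems are a small modification of its construction, which in turn uses the tent-map composition of Telgarsky \cite{telgarsky}.

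Converse theorems are known for spaces defined through the networks themselves, such as the Barron space of E, Ma and Wu \cite{emawu}; see \cite{nakhleh} for deep spaces of this kind. Siegel and Xu \cite{siegelxu} identify $\sB^s$ with the variation space of weighted complex exponentials. For shallow ReLU networks, the two-sided comparison with the spectral scale loses more than one derivative, and this loss is unavoidable \cite{wu}. We know of no earlier characterization of the log-Barron space by ReLU networks.

Several classical ideas enter our proofs. A convolution of two $L^2$ functions has an integrable Fourier transform \cite{rudin}, and factorizations of the kernel $f(x-y)$ underlie both Herz--Schur multipliers \cite{bozejko} and random Fourier features \cite{rahimi}. These facts concern the unweighted Fourier norm; our task is to relate the weight to depth. The trace argument in Lemma~\ref{lemma:span} is the usual one for linear approximation of a family of functions \cite{barron,wulong}. Section~\ref{sec:rates} uses the square-root allocation of multilevel Monte Carlo \cite{giles} and the annihilation of ridge functions by directional differences \cite{pinkus}.

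The Fourier spectrum of ReLU networks was studied by Rahaman et al.\ \cite{rahaman}, whose estimates involve the Lipschitz constant. To avoid it, we deduce concentration from noise sensitivity, as Klivans, O'Donnell and Servedio \cite{kos} do for functions of halfspaces. Kane \cite{kane} bounds Gaussian noise sensitivity by counting sign changes along circles. We use a count in the same spirit along the orbits of a homothety, which suits the log-concave marginals of the cube.

\section{Notations and Auxiliary Results}\label{sec:notations}
Let $Q=[0,1]^d$, and write $\Norm{\cdot}_2$ and $\Norm{\cdot}_\infty$ for the norms of $L^2(Q)$ and $L^\infty(Q)$. The Euclidean norm is $|\cdot|$, and $b_1,b_2,\ldots$ are the standard basis vectors. Constants $C,c>0$ are absolute unless a dependence is indicated. Target functions are real-valued and, except in Section~\ref{sec:euclid}, are defined on $\bT^d=\bR^d/\bZ^d$. We put
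\[
e_\xi(x)=e^{2\pi i\xi\cdot x},\qquad \hat f(\xi)=\int_Q f\,e_{-\xi}\diff x,\qquad \ell(\xi)=\log_2(2+|\xi|_1).
\]
The norms of $\sB^0$, $\sB^1$, $\sB^{\log}$ and $\sB^{1,\log}$ are $\sum_{\xi\in\bZ^d}w(\xi)|\hat f(\xi)|$ with $w=1$, $1+|\xi|_1$, $\ell(\xi)$ and $(1+|\xi|_1)\ell(\xi)$, respectively.

A network $F:\bR^d\to\bR$ of width $N$ and depth $L\ge1$ has $L$ hidden layers of at most $N$ ReLU neurons, followed by an affine output. Its weights and biases are arbitrary real numbers. We regard the architecture as part of the network and set
\[
\kappa(F)=L\log_2(N+1)\ge1.
\]
At width three, $\kappa(F)=2L$. Networks are not assumed periodic; $\hat F$ refers to the restriction to $Q$.

We say that $F$ has \emph{type $(n,P)$} if $F(x)=G(Wx)$, where $W:\bR^d\to\bR^n$ is linear and $G$ has the following property. The space $\bR^n$ is partitioned into finitely many convex Borel sets, called cells, such that $G$ is affine on each cell and every line meets at most $P$ cells. Continuity is not required. The first lemma is the standard count of linear pieces; compare \cite{telgarsky}.

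\begin{lemma}\label{lemma:type}
\begin{enumerate}[label=(\alph*)]
\item A network of width $N$ and depth $L$ has type $(N,(N+1)^L)$. So does each of its weak first derivatives, after a change on a null set.
\item A linear combination of at most $m$ functions of type $(n,P)$ has type $(mn,mP)$.
\item If $F$ has type $(n,P)$, then its truncation to $[-M,M]$ has type $(n,3P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $W$ be the first weight matrix, and group the points of $\bR^N$ according to which neurons have positive pre-activation. Once the pattern in the earlier layers is fixed, each pre-activation is affine. Hence each cell is given by affine inequalities, and the output is affine on it. Along a line, a new layer divides each interval of constant pattern into at most $N+1$ intervals. Each derivative is almost everywhere constant on the preimage of a cell.

For (b), stack the matrices and take products of cells. Along a line, the product cell changes at most $m(P-1)$ times. For (c), divide each cell according to whether $G<-M$, $|G|\le M$ or $G>M$.
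\end{proof}

Next we adapt the representation of \cite{skh} so that the phases appear only in the output weight. Let $\tau(t)=2\dist(t,\bZ)$. For $\xi\in\bR^d$, $\theta\in\{0,\frac14\}$ and $r\in[0,1]$, define
\[
F_{\xi,\theta,r}(x)=|\tau(\xi\cdot x-\theta)-r|,\qquad x\in Q.
\]
Then $0\le F_{\xi,\theta,r}\le1$ and $\sum_j\Norm{\partial_jF_{\xi,\theta,r}}_\infty\le2|\xi|_1$.

\begin{lemma}\label{lemma:representation}
On $Q$, the function $F_{\xi,\theta,r}$ is a network of width $2$ and depth at most $4\ell(\xi)$. Let $0\ne g\in\sB^0$, and let $p$ be a probability distribution with the same support as $\hat g$. Draw $\xi\sim p$ and, independently, uniform $\theta$ and $r$. Then there is a random function $a$ such that
\[
g(x-y)=\bE\,[a(y)F_{\xi,\theta,r}(x)]\quad(x,y\in Q),\qquad |a(y)|\le\pi^2\frac{|\hat g(\xi)|}{p(\xi)}.
\]
\end{lemma}
\begin{proof}
The tent map $\beta(t)=\relu(2t)-2\relu(2t-1)$ equals $\tau$ on $[0,1]$, and $\tau(\tau(t))=\tau(2t)$. Its $(J+1)$-fold iterate is therefore $\tau(2^Jt)$ on $[0,1]$. Take $J=\lceil\ell(\xi)\rceil$ and an integer $k$ such that $t=2^{-J}(\xi\cdot x-\theta+k)$ lies in $[0,1]$ for $x\in Q$. The absolute value takes one more layer, so the depth is $J+2\le4\ell(\xi)$.

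For $u\in[0,1]$ we have
\[
\cos\pi u=-\frac{\pi^2}{2}\int_0^1\cos(\pi r)\,|u-r|\diff r,
\]
since both sides have the same second derivative, and the same value and slope at $0$. With $\phi_\xi(y)=\xi\cdot y-\frac1{2\pi}\arg\hat g(\xi)$, Fourier inversion gives
\[
g(x-y)=\sum_\xi|\hat g(\xi)|\sum_{\theta\in\{0,1/4\}}\cos2\pi(\phi_\xi(y)-\theta)\,\cos2\pi(\xi\cdot x-\theta).
\]
As $\cos2\pi t=\cos\pi\tau(t)$, we may take $a(y)=-\pi^2p(\xi)^{-1}|\hat g(\xi)|\cos(\pi r)\cos2\pi(\phi_\xi(y)-\theta)$.
\end{proof}

The last lemma concerns projections of the cube. Let $X$ be uniform on $Q$, let $x_0$ be the center of $Q$, and let $W\in\bR^{n\times d}$ satisfy $WW^\top=12I$. Then $Z=W(X-x_0)$ has identity covariance. Marginals of log-concave functions are log-concave \cite{prekopa}, so $Z$ has an even log-concave density $\rho$. This density is maximal at $0$, vanishes outside $K=W(Q-x_0)$, and is positive in the interior of $K$. Estimates of the following kind are known for all isotropic log-concave densities \cite{lovasz}; our case has a short proof.

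\begin{lemma}\label{lemma:density}
If $|u|\le\frac12$, then $\rho(u)\ge2^{-8n}\rho(0)$.
\end{lemma}
\begin{proof}
The set $A=\{\rho\ge2^{-8n}\rho(0)\}$ is symmetric and convex. For $z\notin A$ we have $\rho(z/2)\ge\sqrt{\rho(z)\rho(0)}\ge2^{4n}\rho(z)$. Integration gives $\bP(Z\notin A)\le2^{-4n}2^n\le\frac18$.

If $u\notin A$, there is a unit vector $v$ with $|v\cdot z|\le\frac12$ on $A$. The variable $v\cdot Z$ is a sum of independent centered uniform variables and has variance one, so its fourth moment is at most $3$. The Paley--Zygmund inequality yields $\bP(|v\cdot Z|>\frac12)\ge\frac13(\frac34)^2>\frac18$, a contradiction.
\end{proof}

\section{Fourier Spectrum of ReLU Networks}\label{sec:spectrum}
A network with large weights can be arbitrarily steep. We show that a bounded network can be steep only on a small set, and that the size of this set is controlled independently of $d$.

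\begin{theorem}\label{thm:concentration}
If $F$ has type $(n,P)$, then for every $R\ge1$,
\[
\sum_{|\xi|_1\ge R}|\hat F(\xi)|^2\le2^{10}\,n^2P\,R^{-1/6}\Norm{F}_\infty^2.
\]
\end{theorem}
\begin{proof}
We may assume that $F$ is nonconstant and $\Norm F_\infty\le1$. Restricting $G$ to the range of $W$, which can only decrease $n$, and changing coordinates affinely, we arrange that $F(x)=G(W(x-x_0))$ with $WW^\top=12I$. Let $Z,\rho,K$ be as above, and let $\nu$ be the law of $Z$. Then $|G|\le1$ almost everywhere on $K$.

\emph{Step 1: most points stay in their cell under a small homothety.} Fix $0<\eps<1$. For each of the $2n$ points $u=\pm\frac12b_j$, set $T_uz=(1-\eps)z+\eps u$. Log-concavity and Lemma~\ref{lemma:density} give
\[
\rho(T_uz)\ge\rho(z)^{1-\eps}\rho(u)^\eps\ge2^{-8n\eps}\rho(z).
\]
Thus $\nu(T_uA)\ge q\,\nu(A)$ for every Borel set $A$, where $q=(1-\eps)^n2^{-8n\eps}$ satisfies $1-q\le7n\eps$.

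Let $S_u$ be the set of $z$ such that $z$ and $T_uz$ lie in different cells. If $w\in T_u^kS_u$, then $T_u^{-k}w$ and $T_u^{-k+1}w$ lie in different cells. The points $T_u^{-k}w=u+(1-\eps)^{-k}(w-u)$ move monotonically along a line, and the cells are convex. So each $w$ belongs to fewer than $P$ of the sets $T_u^kS_u$, and
\[
\frac{\nu(S_u)}{1-q}\le\sum_{k\ge0}\nu(T_u^kS_u)\le P.
\]
The union $S=\bigcup_uS_u$ therefore satisfies $\nu(S)\le14n^2P\eps$.

\emph{Step 2: a Lipschitz estimate outside $S$.} Put $\delta=\eps/(2\sqrt n)$, and let $z\in K\setminus S$. The intersection of $K$ with the cell of $z$ is convex and contains all $2n$ points $T_uz$. Hence it contains the closed ball of radius $\delta$ about $(1-\eps)z$. Since $|G|\le1$ on that ball, the affine function defining $G$ on the cell has gradient of length at most $1/\delta$.

Suppose that also $z'\in K\setminus S$ and $|z-z'|\le\delta$. The point $(1-\eps)z'$ then lies in the cell of $z'$ and in the cell of $z$. These cells must coincide, so
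\begin{equation}\label{eqn:lipschitz}
|G(z)-G(z')|\le|z-z'|/\delta.
\end{equation}

\emph{Step 3: noise sensitivity.} Let $H$ be a centered Gaussian vector with covariance $t^2I$, independent of $X$. Put $X'=(X+H)\bmod1$ and $Z'=W(X'-x_0)$. Then $X'$ is uniform on $Q$, and the coordinates of $X'-X$ are independent and centered. Given $H_j$ with fractional part $s$, the second moment of $X'_j-X_j$ is $s(1-s)\le|H_j|$. Therefore
\[
\bE|Z-Z'|^2\le t\operatorname{tr}(WW^\top)=12nt.
\]
We use \eqref{eqn:lipschitz} when $Z,Z'\notin S$ and $|Z-Z'|\le\delta$, and the bound $2$ otherwise. This gives
\[
\bE|F(X)-F(X')|^2\le8\nu(S)+4\delta^{-2}\,\bE|Z-Z'|^2\le112\,n^2P\eps+192\,n^2t\eps^{-2}.
\]
For $t=R^{-1/2}$ and $\eps=\frac12t^{1/3}$, the right-hand side is at most $824\,n^2PR^{-1/6}$. By Parseval's identity, the left-hand side equals
\[
\sum_\xi2\big(1-e^{-2\pi^2t^2|\xi|^2}\big)|\hat F(\xi)|^2.
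\]
Integer vectors satisfy $|\xi|^2\ge|\xi|_1$, so the coefficient of $|\hat F(\xi)|^2$ is at least one whenever $|\xi|_1\ge R$.
\end{proof}

The number $P$ is exponential in the depth. A logarithmic weight converts this into linear growth.

\begin{corollary}\label{cor:bernstein}
Let $F$ be a network, and let $h$ be $F$ or one of its weak first derivatives. Then
\[
\Big(\sum_\xi\ell(\xi)^2|\hat h(\xi)|^2\Big)^{1/2}\le92\,\kappa(F)\Norm h_\infty.
\]
\end{corollary}
\begin{proof}
Assume $\Norm h_\infty=1$, and put $\kappa=\kappa(F)$ and $s_0=18\kappa+61$. By Lemma~\ref{lemma:type}, Theorem~\ref{thm:concentration} applies with $n^2P\le2^{3\kappa}$. For $s\ge0$, the inequality $\ell(\xi)>s_0+s$ implies $|\xi|_1\ge2^{s_0+s-1}$, so these frequencies carry energy at most $2^{-s/6}$. The total energy is at most one. By Minkowski's inequality, the left-hand side is at most
\[
s_0+\Big(\int_0^\infty2s\,2^{-s/6}\diff s\Big)^{1/2}\le18\kappa+74\le92\kappa.\qedhere
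\]
\end{proof}

\section{$L^2$ Characterization}\label{sec:L2}
A \emph{shared ensemble} is a pair $(F,a)$ defined on a probability space. Here $F$ is a random network, with measurable architecture and parameters, and $a$ is a random element of $L^2(Q)$. Its \emph{cost} is
\[
\bE\big[\Norm a_2\Norm F_\infty\,\kappa(F)\big].
\]
An ensemble of finite cost computes the function $\Phi(x,y)=\bE[a(y)F(x)]$ in $L^2(Q\times Q)$. The sub-network $F$ does not depend on the translation parameter $y$. Finite ensembles correspond to finite probability spaces.

\subsection{Equivalence of Norm and Cost}
For $f\in L^2(\bT^d)$ and $\eps\ge0$, let $\cD_\eps(f)$ be the infimum of the cost over shared ensembles with $\Norm{f(x-y)-\Phi(x,y)}_{L^2(Q\times Q)}\le\eps$. We compare it with
\[
\cK_\eps(f)=\inf\big\{\Norm g_{\sB^{\log}}:\Norm{f-g}_2\le\eps\big\}.
\]
Both quantities may be infinite, and $\cK_0(f)=\Norm f_{\sB^{\log}}$.

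\begin{theorem}\label{thm:main}
For every $d\in\bN$, $f\in L^2(\bT^d)$ and $\eps\ge0$,
\[
\frac1{92}\,\cK_\eps(f)\le\cD_\eps(f)\le63\,\cK_\eps(f).
\]
The upper bound is achieved with sub-networks of width $2$.
\end{theorem}
\begin{proof}
Let $g\in\sB^{\log}$ satisfy $\Norm{f-g}_2\le\eps$; the case $g=0$ is trivial. The ensemble of Lemma~\ref{lemma:representation} computes $g(x-y)$ at cost at most $4\pi^2\log_23\,\Norm g_{\sB^{\log}}\le63\Norm g_{\sB^{\log}}$. This proves the upper bound.

Conversely, let $(F,a)$ have finite cost and error at most $\eps$. Average $\Phi$ along the diagonal:
\[
g(x)=\int_Q\Phi\big((x+y)\bmod1,\,y\big)\diff y.
\]
This averaging is a contraction from $L^2(Q\times Q)$ to $L^2(Q)$ and sends $f(x-y)$ to $f$. Hence $\Norm{f-g}_2\le\eps$. Fubini's theorem gives $\hat g(\xi)=\bE[\hat F(\xi)\hat a(-\xi)]$. By the Cauchy--Schwarz inequality and Corollary~\ref{cor:bernstein},
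\begin{equation}\label{eqn:converse}
\Norm g_{\sB^{\log}}\le\bE\Big[\Norm a_2\Big(\sum_\xi\ell(\xi)^2|\hat F(\xi)|^2\Big)^{1/2}\Big]\le92\,\bE\big[\Norm a_2\Norm F_\infty\kappa(F)\big].
\end{equation}
Taking the infimum proves the lower bound.
\end{proof}

The case $\eps=0$ is \eqref{eqn:intro}. For finite ensembles, we obtain a version of \cite[Theorem 5.2]{skh} in which the hypothesis is also necessary.

\begin{corollary}\label{cor:finite}
For $f\in L^2(\bT^d)$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $f\in\sB^{\log}$.
\item There are $M,D<\infty$ such that, for each $m\in\bN$, some networks $F_1,\ldots,F_m$ of width $3$ and depths $L_i$, and some functions $a_1,\ldots,a_m$, satisfy
\[
\Norm{F_i}_\infty\le1,\quad\Norm{a_i}_\infty\le M,\quad\sum_{i=1}^mL_i\le Dm,\quad
\Big\Vert f(x-y)-\frac1m\sum_{i=1}^ma_i(y)F_i(x)\Big\Vert_{L^2(Q\times Q)}\le\frac{2M}{\sqrt m}.
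\]
\item Statement (b) holds with $2M/\sqrt m$ replaced by some sequence tending to zero.
\end{enumerate}
In both (b) and (c), the infimum of $MD$ lies between $\frac1{184}\Norm f_{\sB^{\log}}$ and $8\pi^2\Norm f_{\sB^{\log}}$.
\end{corollary}
\begin{proof}
Assume (a) with $f\ne0$. Draw $m$ independent samples in Lemma~\ref{lemma:representation} with $p=|\hat f|/\Norm f_{\sB^0}$, and set $M=\pi^2\Norm f_{\sB^0}$ and $D=8\Norm f_{\sB^{\log}}/\Norm f_{\sB^0}$. The expected squared error is at most $M^2/m$, and the expected total depth is at most $Dm/2$. By Markov's inequality, the error bound in (b) fails with probability at most $\frac14$ and the depth bound with probability at most $\frac12$. So (b) holds, and (b) implies (c).

Under (c), each ensemble has cost at most $2MD$. The proof of Theorem~\ref{thm:main} gives $g_m\to f$ in $L^2$ with $\Norm{g_m}_{\sB^{\log}}\le184MD$. Fatou's lemma yields $\Norm f_{\sB^{\log}}\le184MD$.
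\end{proof}

\begin{remark}\label{rem:single}
The translates cannot be omitted. Let $d=1$ and $f=\sum_{j\ge2}j^{-2}h_j$, where $h_j(x)=\relu(1-2^j|x-\frac12|)$. Each $h_j$ is a network of width $3$ and depth $1$, bounded by one. Sampling $j$ therefore approximates $f$ at the rate $m^{-1/2}$ with total depth $m$. However, $(-1)^\xi\hat h_j(\xi)\ge0$ for all $\xi$, and $|\hat h_j(\xi)|\ge c2^{-j}$ for $2^{j-2}\le\xi\le2^{j-1}$. Hence $\Norm f_{\sB^{\log}}\ge c\sum_jj^{-1}=\infty$.
\end{remark}

\subsection{Unrestricted Output Weights}
The cost penalizes large sub-networks and large output weights. We now remove both restrictions and count layers only. Let $\mathcal V_L$ be the family of subspaces of $L^2(Q)$ spanned by networks of width $3$ whose depths sum to at most $L$. We call these networks the generators, and put $\mathcal V_0=\{\{0\}\}$. For $V\in\mathcal V_L$, define
\[
e(f,V)=\Big(\int_Q\dist_{L^2(Q)}\big(f(\cdot-y),V\big)^2\diff y\Big)^{1/2}.
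\]

\begin{lemma}\label{lemma:span}
Let $L\ge1$ and $V\in\mathcal V_L$, and let $m_k$ be the number of generators of depth greater than $k$. There is a symmetric set $\Gamma\subset\bZ^d$ with $\#\Gamma\le2L$ such that
\begin{enumerate}[label=(\alph*)]
\item $\sum_{\xi\notin\Gamma}|\hat f(\xi)|^2\le2\,e(f,V)^2$ for every $f\in L^2(\bT^d)$;
\item $\#\{\xi\in\Gamma:|\xi|_1\ge2^{192k}\}\le3m_k$ for every integer $k\ge\log_2(L+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the complexification of $V$, and let $\Gamma=\{\xi:\Norm{\Pi e_\xi}_2^2\ge\frac12\}$. This set is symmetric because the generators are real. Since $\sum_\xi\Norm{\Pi e_\xi}_2^2=\dim V\le L$, it has at most $2L$ elements. Parseval's identity in $y$ gives
\begin{equation}\label{eqn:trace}
e(f,V)^2=\sum_\xi|\hat f(\xi)|^2\big(1-\Norm{\Pi e_\xi}_2^2\big),
\end{equation}
which proves (a).

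For (b), let $V_0$ be spanned by the generators of depth at most $k$, and let $\Pi_0$ be the corresponding projection. There are at most $2^k$ such generators. Take a real $v\in V_0$ with $\Norm v_2\le1$, and let $\tilde v$ be its truncation to $[-8,8]$. Then $\Norm{v-\tilde v}_{L^1(Q)}\le\frac18$, and $\tilde v$ has type $(3\cdot2^k,3\cdot8^k)$ by Lemma~\ref{lemma:type}. If $|\xi|_1\ge2^{192k}$, Theorem~\ref{thm:concentration} gives
\[
|\hat{\tilde v}(\xi)|^2\le27\cdot2^{16+5k-32k}\le2^{-6}.
\]
Thus $|\hat v(\xi)|\le\frac14$. Splitting a complex $v$ into real and imaginary parts, we obtain $\Norm{\Pi_0e_\xi}_2^2\le\frac18$. If also $\xi\in\Gamma$, then $\Norm{(\Pi-\Pi_0)e_\xi}_2^2\ge\frac38$. The projection $\Pi-\Pi_0$ has trace at most $m_k$, and (b) follows.
\end{proof}

\begin{theorem}\label{thm:unrestricted}
Let $\Norm f_2\le1$ and $\eps>0$, and let $L_\eps(f)$ be the least integer $L\ge0$ such that $e(f,V)\le\eps$ for some $V\in\mathcal V_L$. Then, with absolute constants,
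\[
c\,\cK_{2\eps}(f)\le L_\eps(f)\le C\eps^{-2}\,\cK_{\eps/2}(f)^2.
\]
\end{theorem}
\begin{proof}
If $\Norm f_2\le\eps$, then $\cK_{2\eps}(f)=L_\eps(f)=0$. Assume $\Norm f_2>\eps$. Any $g\in\sB^{\log}$ with $\Norm{f-g}_2\le\eps/2$ then has $\Norm g_{\sB^0}\ge\eps/2$. Apply Corollary~\ref{cor:finite} to $g$, with $M$ and $D$ as in its proof and $m=\lceil16M^2/\eps^2\rceil$. The total depth is at most $Dm\le C\eps^{-2}\Norm g_{\sB^0}\Norm g_{\sB^{\log}}$, which proves the upper bound.

For the lower bound, let $V\in\mathcal V_L$ satisfy $e(f,V)\le\eps$, with generators of depths $L_i$. Put $k_0=\lceil\log_2(L+1)\rceil$. Lemma~\ref{lemma:span} gives
\[
\sum_{\xi\in\Gamma}\ell(\xi)^2\le Ck_0^2\,\#\Gamma+C\sum_{k\ge k_0}k\,\#\{\xi\in\Gamma:|\xi|_1\ge2^{192k}\}\le Ck_0^2L+C\sum_iL_i^2\le CL^2.
\]
The function $g=\sum_{\xi\in\Gamma}\hat f(\xi)e_\xi$ satisfies $\Norm{f-g}_2\le\sqrt2\,\eps$, and $\Norm g_{\sB^{\log}}\le CL$ by the Cauchy--Schwarz inequality.
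\end{proof}

In particular, for a normalized family of targets indexed by $d$, the depth $L_\eps$ is polynomial in $d$ and $1/\eps$ if and only if $\cK_\eps$ is.

\subsection{Functions on $\bR^d$}\label{sec:euclid}
We return to the space of \cite{skh}, with norm $\Norm f_{\sB^{\log}(\bR^d)}=\int_{\bR^d}\ell(\xi)|\hat f(\xi)|\diff\xi$. In this subsection a hat denotes the Fourier transform on $\bR^d$. An ensemble on a cube sees $f$ only on a bounded set, so the characterization is local. For continuous $f$ on $\bR^d$, define $\cD_0(f)$ as before, and put $\Lambda(x)=\prod_{j=1}^d\relu(1-|x_j|)$.

\begin{theorem}\label{thm:euclid}
For every continuous $f:\bR^d\to\bR$,
\[
\frac{c}{\log_2(2d)}\Norm{\Lambda f}_{\sB^{\log}(\bR^d)}\le\cD_0(f)\le63\Norm f_{\sB^{\log}(\bR^d)}.
\]
Moreover, $f$ agrees on each compact set with some member of $\sB^{\log}(\bR^d)$ if and only if $\cD_0(f(\lambda\,\cdot))<\infty$ for every $\lambda>0$.
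\end{theorem}
\begin{proof}
Lemma~\ref{lemma:representation} holds with integrals in place of sums and a density $p$. This gives the upper bound.

Let $F$ be a network with $\Norm F_\infty\le1$, let $P=2^{\kappa(F)}$, and put $h=\mathbf 1_QF$. On each coordinate line, $h$ has total variation at most $2P+2\le4P$. Hence $\Norm{h(\cdot+tb_j)-h}_{L^2(\bR^d)}^2\le8P|t|$. Averaging over $0<t<1/R$ and applying Plancherel's theorem, we obtain
\[
\int_{|\xi_j|\ge R}|\hat h|^2\diff\xi\le\frac{4P}R,\qquad\text{and thus}\qquad\int_{|\xi|_1\ge R}|\hat h|^2\diff\xi\le\frac{4d^2P}R.
\]
Integrating this tail as in Corollary~\ref{cor:bernstein} gives $\Vert\ell\hat h\Vert_{L^2(\bR^d)}\le C\log_2(2d)\kappa(F)$. If an ensemble computes $f(x-y)$ on $Q\times Q$, integration over the set of $y\in Q$ with $x+y\in Q$ shows that
\[
\Lambda(x)f(x)=\bE\int_{\bR^d}(\mathbf 1_QF)(x+y)\,(\mathbf 1_Qa)(y)\diff y
\]
for almost every $x$. Taking Fourier transforms and arguing as in \eqref{eqn:converse} proves the lower bound.

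For the last assertion, note that $\sB^{\log}(\bR^d)$ is invariant under dilations and that $\cD_0(f)$ depends only on the restriction of $f$ to $[-1,1]^d$. This proves the forward implication. For the reverse one, choose a compactly supported Lipschitz function $\psi$ on $\bR$ that equals $(1-|t|)^{-1}$ for $|t|\le\frac12$. Then $\psi\in H^1(\bR)\subset\sB^{\log}(\bR)$ by the Cauchy--Schwarz inequality. Since $\ell(\xi+\eta)\le\ell(\xi)+\ell(\eta)$, products and tensor products of log-Barron functions are log-Barron. So $\Lambda(x)f(x)\prod_j\psi(x_j)$ belongs to $\sB^{\log}(\bR^d)$ and equals $f$ on $[-\frac12,\frac12]^d$. Apply this to $f(\lambda\,\cdot)$ for every $\lambda$.
\end{proof}

\section{$H^1$ Characterization}\label{sec:H1}
The Sobolev estimate of \cite[Theorem 6.1]{skh} uses sub-networks with uniformly bounded derivatives. Accordingly, we set
\[
\Norm F_{1,\infty}=\Norm F_\infty+\sum_{j=1}^d\Norm{\partial_jF}_\infty
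\]
and measure errors in the Hilbert space $\mathcal H=L^2(Q;H^1(Q))$, where the Sobolev norm acts on $x$ and the outer norm on $y$. The derivatives of a ReLU network are discontinuous, which is why Theorem~\ref{thm:concentration} was stated without a continuity assumption.

\begin{theorem}\label{thm:H1}
For $f\in H^1(\bT^d)$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $f\in\sB^{1,\log}$.
\item There are $M,D<\infty$ such that, for each $m\in\bN$, some networks $F_1,\ldots,F_m$ of width $3$ and depths $L_i$, and some functions $a_1,\ldots,a_m$, satisfy
\[
\Norm{F_i}_{1,\infty}\le1,\quad\Norm{a_i}_\infty\le M,\quad\sum_{i=1}^mL_i\le Dm,\quad
\Big\Vert f(x-y)-\frac1m\sum_{i=1}^ma_i(y)F_i(x)\Big\Vert_{\mathcal H}\le\frac{2M}{\sqrt m}.
\]
\item Statement (b) holds with $2M/\sqrt m$ replaced by some sequence tending to zero.
\end{enumerate}
In both (b) and (c), the infimum of $MD$ lies between $\frac1{184}\Norm f_{\sB^{1,\log}}$ and $16\pi^2\Norm f_{\sB^{1,\log}}$.
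\end{theorem}
\begin{proof}
Assume (a) with $f\ne0$, and use Lemma~\ref{lemma:representation} with $p(\xi)=(1+|\xi|_1)|\hat f(\xi)|/\Norm f_{\sB^1}$. Divide the sub-network by $2(1+|\xi|_1)$ and multiply $a$ by the same number. Then $\Norm F_{1,\infty}\le1$ and $|a|\le M:=2\pi^2\Norm f_{\sB^1}$. The random element $a(y)F(x)$ of $\mathcal H$ has norm at most $M$ and mean $f(x-y)$. The mean depth is at most $D/2$, where $D=8\Norm f_{\sB^{1,\log}}/\Norm f_{\sB^1}$. The sampling argument of Corollary~\ref{cor:finite} gives (b), and hence (c).

Assume (c), and let $\partial_0$ denote the identity. For $0\le j\le d$, the functions $\frac1m\sum_ia_i(y)\partial_jF_i(x)$ converge to $(\partial_jf)(x-y)$ in $L^2(Q\times Q)$. Their diagonal averages $g_{m,j}$ therefore converge to $\partial_jf$ in $L^2$. Corollary~\ref{cor:bernstein} covers derivatives, so the computation \eqref{eqn:converse} gives
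\[
\sum_{j=0}^d\Norm{g_{m,j}}_{\sB^{\log}}\le\frac{92M}{m}\sum_{i=1}^m2L_i\Norm{F_i}_{1,\infty}\le184MD.
\]
By Fatou's lemma,
\[
\Norm f_{\sB^{1,\log}}=\Norm f_{\sB^{\log}}+\frac1{2\pi}\sum_{j=1}^d\Norm{\partial_jf}_{\sB^{\log}}\le184MD.\qedhere
\]
\end{proof}

\section{Optimal Convergence Rates}\label{sec:rates}
We finally ask how small the error can be for a given total depth, with no restriction on any weight. Define
\[
E_L(f)=\inf_{V\in\mathcal V_L}\dist_{L^2(Q)}(f,V),\qquad E^{\rm sh}_L(f)=\inf_{V\in\mathcal V_L}e(f,V).
\]
The first quantity involves no translates and is the one estimated in \cite[Theorem 5.2]{skh}. For $\alpha>0$, let $U_\alpha=\{f:\sum_\xi\ell(\xi)^\alpha|\hat f(\xi)|\le1\}$, so that $U_1$ is the log-Barron ball.

\begin{theorem}\label{thm:rates}
Let $\alpha>0$. For every $d\ge1$ and all integers $L\ge2$,
\[
\sup_{f\in U_\alpha}E_L^{\rm sh}(f)\asymp
\begin{cases}
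L^{-\alpha},&0<\alpha\le\frac12,\\
L^{-1/2}(\log L)^{1/2-\alpha},&\alpha>\frac12.
\end{cases}
\]
If $d\ge4$, then $\sup_{f\in U_\alpha}E_L(f)$ has the same order. The constants depend only on $d$ and $\alpha$. For $\alpha\le\frac12$, the constants in the upper bounds are absolute.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} It suffices to use total depth at most a constant multiple of $L$. Let $g$ be the part of the Fourier series of $f$ with $\ell(\xi)\le L$. If $g\ne0$, put $S_\pm=\sum_\xi\ell(\xi)^{\pm1/2}|\hat g(\xi)|$, and use Lemma~\ref{lemma:representation} with $p=\ell^{-1/2}|\hat g|/S_-$. Then
\[
\bE\,\ell(\xi)=S_+/S_-\le L,\qquad\bE\,a(y)^2\le\pi^4S_-S_+\quad\text{for every }y.
\]
Take $m=\lceil LS_-/S_+\rceil\le2LS_-/S_+$ samples. The expected total depth is at most $8L$. The expected squared error is at most $\pi^4S_+^2/L$, both at $y=0$ and on average over $y$. Markov's inequality and the bound $\Norm{f-g}_2\le\sum_{\ell(\xi)>L}|\hat f(\xi)|$ give
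\begin{equation}\label{eqn:jackson}
\max\big\{E_{16L}(f),E^{\rm sh}_{16L}(f)\big\}\le2\pi^2\sum_\xi|\hat f(\xi)|\min\Big\{1,\sqrt{\ell(\xi)/L}\Big\},
\end{equation}
which also holds when $g=0$. For $\alpha\le\frac12$, the minimum is at most $(\ell(\xi)/L)^\alpha$, as required.

For $\alpha>\frac12$, apply \eqref{eqn:jackson} to the part of $f$ with $|\xi|_1>L^{1/(3d)}$. The resulting error is at most $C_{d,\alpha}L^{-1/2}(\log L)^{1/2-\alpha}$. At most $3^dL^{1/3}$ frequencies remain. For each of them, add the generators $F_{\xi,\theta,j/J}$ with $\theta\in\{0,\frac14\}$ and $0\le j\le J=\lceil\sqrt L\rceil$. Their total depth is at most $C_dL^{5/6}\log L\le C_dL$. The piecewise linear interpolant of $\cos\pi u$ at the points $j/J$ is a linear combination of the functions $|u-j/J|$ and has error $O(J^{-2})$. These generators therefore approximate every translate of the remaining part within $C/L$.

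\emph{Test functions.} Fix an integer $k$ with $\log_2(L+1)\le k\le L$. Put $n=\lceil8L/k\rceil$ and $R=2^{Ak}$, where the integer $A\ge192$ will depend only on $d$. Each $V\in\mathcal V_L$ has $m_k\le L/k\le n/8$ generators of depth greater than $k$. We will choose frequencies with $\ell(\xi_j)\le C_dk$ such that
\[
h(x)=\frac1n\sum_{j=1}^n\cos2\pi\xi_j\cdot x
\]
has error at least $c/\sqrt n$ for every $V\in\mathcal V_L$. Since $(C_dk)^{-\alpha}h\in U_\alpha$, this gives the lower bound $c_{d,\alpha}k^{1/2-\alpha}L^{-1/2}$. The two cases of the theorem follow from $k=L$ and $k=\lceil\log_2(L+1)\rceil$.

\emph{Lower bound for $E_L^{\rm sh}$.} Take $\xi_j=Rjb_1$. By Lemma~\ref{lemma:span}(b), at least $n$ of the $2n$ frequencies $\pm\xi_j$ lie outside $\Gamma$. Each has coefficient $1/(2n)$, so Lemma~\ref{lemma:span}(a) gives $e(h,V)^2\ge1/(8n)$.

\emph{Lower bound for $E_L$ when $d\ge4$.} Take $\xi_j=R(1,j,j^2,j^3,0,\ldots,0)$, and let $v\in V\in\mathcal V_L$. We construct an $L^2$ contraction that annihilates $v$ on most of $Q$ and preserves a fixed fraction of $h$.

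The first layer of a generator has at most three neurons. So the $i$-th generator of depth greater than $k$ is constant along some unit vector $u_i\in\bR^4\times\{0\}$, for $1\le i\le m_k$. Put $u_0=b_1$. Then $u_i\cdot\xi_j=Rq_i(j)$, where $q_i$ is a polynomial of degree at most three whose coefficient vector has length one, and $q_0=1$. Let $\sigma=\frac14(n+1)^{-3}$. If $|q_i|<\sigma$ at four integers in $[1,n]$, Lagrange interpolation would make the absolute values of its coefficients sum to less than one. Hence at least $n-3m_k\ge n/2$ indices $j$ satisfy
\begin{equation}\label{eqn:good}
|u_i\cdot\xi_j|\ge R\sigma\quad\text{for all }0\le i\le m_k.
\end{equation}

Each of the other generators has at most $3k$ neurons. Order its neurons by layers. Each pre-activation is affine once the activation pattern of the preceding neurons is fixed, which produces fewer than $8^k$ hyperplanes in $\bR^d$. The generator is affine on every ball that meets none of them. Collecting the hyperplanes of all these generators and those bounding $Q$, we obtain at most $16^k+2d$ hyperplanes. Define $\eta>0$ by
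\[
2\sqrt d\,(16^k+2d)\,n\eta=\frac1{32n},
\]
and let $Q'$ consist of the points of $Q$ at distance greater than $n\eta$ from all of them. A slab of width $2n\eta$ meets $Q$ in measure at most $2\sqrt d\,n\eta$. Thus $|Q\setminus Q'|\le1/(32n)$.

Now set
\[
M_i\varphi(x)=\int_{-1}^1(1-|s|)\,\varphi(x+s\eta u_i)\diff s,\qquad T=\prod_{i=0}^{m_k}(I-M_i).
\]
The Fourier multiplier of $M_i$ is $(\sin t/t)^2\in[0,1]$ with $t=\pi\eta\,u_i\cdot\xi$. Hence the factors commute, and $T$ is a contraction on $L^2(\bR^d)$. It annihilates affine functions and every generator of depth greater than $k$. Moreover, $T\varphi(x)$ depends only on the values of $\varphi$ within distance $n\eta$ of $x$. It follows that
\[
T\big(\mathbf 1_Q(h-v)\big)=Th\quad\text{on }Q'.
\]
We have $Th=\frac1n\sum_j\lambda_j\cos2\pi\xi_j\cdot x$ with $0\le\lambda_j\le1$, and $\lambda_j\ge1-n(\pi\eta R\sigma)^{-2}$ whenever \eqref{eqn:good} holds. The numbers $n$, $1/\eta$ and $1/\sigma$ do not depend on $V$ and are at most $2^{C_dk}$. We can therefore choose $A=A(d)$ so that $\lambda_j\ge\frac12$ for these indices. Then $\Norm{Th}_2^2\ge1/(16n)$ and $|Th|\le1$, so
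\[
\Norm{h-v}_2^2\ge\int_{Q'}|Th|^2\diff x\ge\frac1{16n}-\frac1{32n}=\frac1{32n}.\qedhere
\]
\end{proof}

\begin{remark}
For $E_L^{\rm sh}$, the logarithmic gain when $\alpha>\frac12$ cannot be uniform in the dimension. If $d\ge L$, then \eqref{eqn:trace} shows that $h=\frac1L\sum_{j\le L}\cos2\pi x_j$ has $e(h,V)^2\ge1/(4L)$ for every $V\in\mathcal V_L$. Together with \eqref{eqn:jackson}, this shows that the best rate valid uniformly in $d$ on $U_1$ is exactly $L^{-1/2}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The log-Barron space was introduced as a sufficient condition for approximation by deep narrow networks. We have shown that its norm on the torus is, up to absolute constants, the weighted mean depth needed to represent all translates of a function by common sub-networks. The first-order space has the same description with Lipschitz sub-networks. Both results rest on a concentration inequality for ReLU networks that is independent of the weights and of the dimension.

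The results also separate two roles of the weight. The full logarithm characterizes shared ensembles with bounded terms and finite mean depth. If only the rate $L^{-1/2}$ is required, deep sub-networks can be sampled less often and weighted more heavily, and the critical weight is the square root of the logarithm.

Some limitations remain. On $\bR^d$, our quantitative converse contains the window $\Lambda$ and a factor $\log_2(2d)$. The lower bounds of Section~\ref{sec:rates} concern ensembles. They do not apply to an arbitrary single network of width $d+4$, and the bound for $E_L$ needs $d\ge4$. Finally, the count of cells along lines relies on a piecewise linear activation, so a converse for sigmoidal networks would need another way to limit oscillation.

\end{document}
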